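# The Price of Information Conservation in Nonlinear Latent Hierarchical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The identification theory of Kong et al. (2023) for nonlinear latent hierarchical models rests on *information conservation*: every latent and exogenous variable is a function of the observed variables taken together. This appears to exclude noisy measurement. We ask how much it actually restricts.

We show that every latent hierarchical model whose observed variables have conditional densities becomes information-conserving when each variable is given one more coordinate. The graph and the original equations are unchanged. The new observed coordinates are i.i.d. uniform and exactly independent of the original observations. Hence every ambiguity between noisy models reappears between information-conserving ones. For smooth models, the same can be done with diffeomorphisms in finite dimension, up to an arbitrarily small error in total variation.

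The price of smoothness is latent dimension, which must diverge as the error vanishes, even for the Gaussian one-factor model. We also give an observable consequence of bounded dimension. A $k$-dimensional separator in a smooth information-conserving model forces the cross-Hessian of the log-density to have rank at most $k+\lfloor k^2/4\rfloor$, and this is attained for every $k$.

## 1 Introduction

Latent causal variables cannot be recovered from observational data without assumptions. In linear models, rank constraints reveal much of the latent structure (Silva et al., 2006; Huang et al., 2022). In nonlinear multi-view models, the usual assumption is that *each* view determines the shared latent variable (von Kügelgen et al., 2021; Lyu et al., 2022).

Kong et al. (2023) ask only that the observed variables *jointly* determine the latent variables and noises. They call this information conservation. Together with structural conditions and a span condition on Jacobians, it is the basis of their identification results for hierarchies. Later work regards it as restrictive and replaces it with other assumptions (Prashant et al., 2025; Li et al., 2026). Appendix A reviews related work.

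How restrictive is it? Take a model in which noise hides the latent variables from the observer, and hand the observer some extra numbers that are independent of the data and of each other. Can the enlarged data come from an information-conserving model with the same graph and the same original equations? We show that they can. Our contributions are as follows.

- We construct such a model exactly, on any graph and for arbitrary latent mechanisms, whenever the observed variables have conditional densities (Theorem 3.2). This hypothesis cannot be dropped (Proposition 3.3).
- For smooth models we give a smooth, finite-dimensional construction with arbitrarily small error (Theorem 3.6).
- We show that smooth constructions of bounded dimension have error bounded away from zero, however large their derivatives, unless the reciprocal of the observed density has finite rank (Theorem 3.8).
- We prove a sharp rank constraint for smooth information-conserving models. It is quadratic in the latent dimension (Theorem 3.9).

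## 2 Information-Conserving Latent Hierarchical Models

Let $\mathbf G$ be a finite directed acyclic graph without isolated nodes. Its $n$ sinks form the set $O$ of observed nodes, and the other nodes form the set $L$ of latent nodes.

**Definition 2.1 (Latent hierarchical model).** A model on $\mathbf G$ consists of random vectors
$$y_u=g_u\big(y_{\mathrm{Pa}(u)},\varepsilon_u\big),\qquad u\in L\cup O,$$
where the noises $\varepsilon_u$ are independent and the maps $g_u$ are Borel. We write $x_i=y_i$ for $i\in O$. We let $X=(x_i)_{i\in O}$, with law $P_X$, and $Y=(y_u)_{u\in L\cup O}$.

**Definition 2.2 (Conservation).** A model is *conserving* if every $\varepsilon_u$, and hence every $y_u$, is almost surely a Borel function of $X$. It is *smoothly conserving* if each noise has a smooth positive density on a connected open set, the $g_u$ are smooth, and $(\varepsilon_u)_u\mapsto X$ is a diffeomorphism onto an open subset of Euclidean space.

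**Definition 2.3 (Padding).** A *padding* of a model is a model on the same graph with noises $\tilde\varepsilon_u=(\varepsilon_u,\varepsilon'_u)$ and variables $\tilde y_u=(y_u,\xi_u)$, where the $\varepsilon'_u$ are new independent noises and
$$y_u=g_u\big(y_{\mathrm{Pa}(u)},\varepsilon_u\big),\qquad \xi_u=h_u\big(\tilde y_{\mathrm{Pa}(u)},\tilde\varepsilon_u\big).$$
We call $\xi_u$ the *pad* of $u$ and write $\xi_O=(\xi_i)_{i\in O}$.

A padding keeps every original equation, so no noise is moved from one node to another. In a conserving padding, $(X,\xi_O)$ must determine the new noises as well as the old.

One refinement below uses a structural condition of Kong et al. A node is a *pure child* of $u$ if $u$ is its only parent.

**Condition 2.4.** Every latent node has two or more pure children.

Conserving paddings trivially exist, since each node can copy its noise and its padded parents into its pad. Such pads give the observer new information about the model. Our objective is a conserving padding whose observed law is $P_X$ times a fixed product law.

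## 3 Information Conservation by Padding

Section 3.1 reaches this objective exactly, and Section 3.2 reaches it smoothly. Section 3.3 shows that the two cannot in general be combined, and derives the rank constraint.

### 3.1 Exact Padding

**Assumption 3.1 (Conditional densities).** For each $i\in O$ there is a $\sigma$-finite measure $\nu_i$ such that $g_i(y,\varepsilon_i)$ has a density $\alpha_i(\cdot\mid y)$ with respect to $\nu_i$ for every parent value $y$. The function $\alpha_i$ is jointly Borel.

**Theorem 3.2.** *Under Assumption 3.1, the model has a conserving padding with pads in $[0,1]$ such that the observed pads $(\xi_i)_{i\in O}$ are i.i.d. uniform and jointly independent of $X$.*

*Under Condition 2.4, the padding can be chosen so that, in addition, each single pad $\xi_u$, latent or observed, is uniform and independent of $Y$.*

Appendix B.1 contains the proof.

**Interpretation.** An observer who holds $X$ can simulate the padded data by drawing $n$ random numbers. Yet in the padded model those data determine every latent variable. Under Condition 2.4, each padded variable on its own is the original variable together with irrelevant noise.

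Padding of this kind can never make a latent variable recoverable from each of two views separately, unless it already was. If $f_1(x_1,\xi_1)=f_2(x_2,\xi_2)$ almost surely, independence of the pads forces both sides to ignore them. Joint invertibility is thus weaker in kind than individual invertibility.

**Discussion on assumptions.** Assumption 3.1 holds for all discrete observations and for additive noise with a density. It places no restriction on latent mechanisms. It is not enough that $X$ itself has a density.

**Proposition 3.3.** *There is a model on $x_1\leftarrow z\to x_2$ in which $X$ has a bounded density, but no padding with $\xi_O$ independent of $X$ is conserving.*

If the variables may be moved slightly, neither Assumption 3.1 nor an extra coordinate is needed.

**Corollary 3.4.** *For every model and every $\delta>0$ there is a conserving model on the same graph, with variables $y'_u$ of the same dimensions, such that $\|y'_u-y_u\|_\infty\le\delta$ almost surely for all $u$. Its observed law is that of $\delta(\lfloor X/\delta\rfloor+U)$, where $U$ is uniform on the unit cube and independent of $X$.*

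Appendix B.2 proves both statements.

**Comparison with prior work.** The classical conditional quantile transform gives a uniform variable that is independent of $X$ and, together with $X$, determines the latent variables (Rosenblatt, 1952; Hyvärinen and Pajunen, 1999). Computing it requires all observed and latent variables at once, so no node can output it. Theorem 3.2 obtains the same effect from computations that respect the graph.

**Proof sketch.**

*Stage 1: planting.* The network runs infinitely many independent copies of its latent part. They serve as proposals for rejection sampling from the posterior given $X$. We plant the true latent state among the accepted proposals and move each later accepted proposal to the next accepted position. The new list has the same law for every value of $X$, and nothing is lost.

*Stage 2: encoding.* Each binary digit of the new list depends on finitely many bits held by different nodes. Using keys shared along edges, the nodes encode it by locally computed messages. The messages are exactly uniform when the digit is.

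*Stage 3: routing.* The messages are passed down to the observed nodes, where they form the pads.

### 3.2 Smooth Padding

The maps in Theorem 3.2 are only Borel, whereas Kong et al. require differentiability.

**Assumption 3.5 (Smooth noisy model).** The noises are standard Gaussian and the $g_u$ are smooth. For each $i\in O$ and each parent value $y$, the map $g_i(y,\cdot)$ is a diffeomorphism of Euclidean space.

**Theorem 3.6.** *Under Assumption 3.5, for every $\delta>0$ the model has a smoothly conserving padding with standard Gaussian noises and*
$$d_{\mathrm{TV}}\big(P_{X,\xi_O},\;P_X\otimes\mathcal N(0,I)\big)\le\delta .$$

Appendix B.3 contains the proof. Any observed pad can be lengthened by independent Gaussian coordinates, so two models can be given observed pads of equal dimensions. This yields the following.

**Corollary 3.7.** *Let two models, possibly on different graphs, have the same observed law.*

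1. *Under Assumption 3.1, they have conserving paddings with the same observed law.*
2. *Under Assumption 3.5, for every $\delta>0$ they have smoothly conserving paddings whose observed laws are within $\delta$ in total variation. The two error probabilities of any test between these paddings from $N$ independent samples sum to at least $1-N\delta$.*

**Interpretation.** Padding preserves the structural conditions of Kong et al., since it preserves the graph. Their edge-connectivity condition asks that each coordinate of a parent affect each child. This too can be arranged if every mechanism depends on each of its parents. For each child, the directions of a padded parent that never affect it form a proper subspace, and we can use a basis that avoids these subspaces.

We do not claim that the paddings satisfy their span condition. Corollary 3.7 shows that their other hypotheses together give no uniform guarantee at any sample size.

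### 3.3 Conservation in Bounded Dimension

The *rank* of a function $F(x_1,x_2)$ is the least $R$ for which $F=\sum_{j=1}^R\phi_j(x_1)\psi_j(x_2)$. It is infinite if there is no such $R$.

**Theorem 3.8.** *Let a model on $x_1\leftarrow z\to x_2$ satisfy Assumption 3.5 and have observed density $p$. Suppose that $1/p$ has rank greater than $\binom{k}{\lfloor k/2\rfloor}$. Then there is $\delta_k>0$ such that every smoothly conserving padding with $\dim\tilde z\le k$ satisfies*
$$d_{\mathrm{TV}}\big(P_{X,\xi_1,\xi_2},\;P_X\otimes Q_1\otimes Q_2\big)\ge\delta_k$$
*for all laws $Q_1,Q_2$ with densities.*

Appendix B.4 contains the proof. The constant $\delta_k$ depends only on $k$ and the original model.

For a correlated Gaussian pair, $1/p=a(x_1)b(x_2)e^{cx_1x_2}$ with $c\neq0$. This has infinite rank, because exponentials with distinct rates are linearly independent. So Theorem 3.2 cannot be made smooth, and the dimension in Theorem 3.6 must diverge as $\delta\to0$.

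Bounded dimension also leaves a trace in the observed density.

**Theorem 3.9.** *In a smoothly conserving model with observed density $p$, partition $O$ into sets $A$ and $B$. Suppose they are d-separated by latent variables of total dimension $k$. Then, throughout the open set of possible observations,*
$$\operatorname{rank}\frac{\partial^2\log p}{\partial x_A\,\partial x_B^\top}\;\le\;k+\Big\lfloor\frac{k^2}{4}\Big\rfloor .$$
*For every $k\ge1$, some model on $x_1\leftarrow z\to x_2$ attains the bound on a nonempty open set.*

Appendix B.5 contains the proof.

**Interpretation.** Locally, $x_A$ imposes $r_1$ equations on the separator and $x_B$ imposes the other $r_2=k-r_1$. The Jacobian determinant of this system appears in $p$ and couples the two sides through $r_1r_2$ further directions. This term vanishes when one side determines the separator alone.

**Comparison with prior work.** Li et al. (2026) bound the same matrix by $k$ when the conditional scores are affine in the latent variables. Theorem 3.9 assumes nothing about the form of the scores. It also shows that the bound $k$ fails for the models of Kong et al.: a ten-dimensional latent variable can produce rank $35$.

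## 4 Examples

**Latent variables.** Let $x_i=\lambda_iz+\sqrt{1-\lambda_i^2}\,\varepsilon_i$ for $i=1,2$, with $z,\varepsilon_1,\varepsilon_2$ standard Gaussian. The loadings $(0.9,0.1)$ and $(0.1,0.9)$ give the same $P_X$. By Corollary 3.7, both padded latent variables are functions of the same data, and each makes the padded views independent. One explains 81% of the variance of $x_1$ and the other 1%, so they are not invertible transforms of each other.

Discarding part of $\tilde z$ does not reconcile them. If a function $T$ of $\tilde z$ still makes the views independent, then $0=\operatorname{Cov}(x_1,x_2\mid T)=\lambda_1\lambda_2\operatorname{Var}(z\mid T)$. Thus $T$ still determines $z$.

**Causal structure.** Let $z_1,z_2$ be correlated Gaussians, each with two observed children obtained by adding Gaussian noise. The graphs with $z_1\to z_2$ and with $z_2\to z_1$ both satisfy the structural conditions of Kong et al. By Corollary 3.7 they carry conserving models with the same observed law.

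**Latent dimension.** Let $x_i=(z,z^2,\dots,z^d)+\varepsilon_i$ for $i=1,2$, with $z$ and the noises standard Gaussian. The cross-Hessian is the posterior covariance of $(z,\dots,z^d)$, which has rank $d$. One noisy latent dimension generates this law, but by Theorem 3.9 a smoothly conserving model needs at least $2\sqrt{d+1}-2$.

## 5 Conclusion

Information conservation can be added to any noisy latent hierarchical model with conditional densities, without adding information to the data. Its force in identification comes from what accompanies it, such as smoothness with a dimension bound, or a span condition.

Our constructions are existence proofs and are not meant for estimation. We have not determined how fast the least dimension in Theorem 3.6 grows as $\delta\to0$. Theorem 3.9 does not cover observed laws supported on lower-dimensional manifolds.

# Appendix

## A Detailed Literature Review

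**Latent variables that are functions of the data.** A latent variable determined by each view is a common part in the sense of Gács and Körner (1973). This is the setting of von Kügelgen et al. (2021), Lyu et al. (2022) and Yao et al. (2024). In linear Gaussian systems, a latent state determined by all outputs jointly is called an internal realization (Lindquist and Picci, 2015).

The closest result to Theorem 3.2 that we know concerns the common information of Wyner (1975). It is attained by deterministic functions of long i.i.d. blocks, with vanishing conditional mutual information per symbol (see Tyagi, 2013, Section III). Theorem 3.2 is exact, applies to one sample on an arbitrary graph, and retains a prescribed model.

**Sources of the techniques.** Sampling a conditional law from an independent list of proposals is standard in channel simulation (Harsha et al., 2010; Li and El Gamal, 2018). Lemma B.2 reverses this procedure, losing no information and never looking ahead in the list.

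Lemma B.3 is a private simultaneous messages protocol (Feige et al., 1994) that is a perfect randomized encoding in the sense of Applebaum et al. (2006). It uses a masking identity in the style of Beaver (1991). We regard it as an adaptation of these ideas, and prove it because our keys must follow the edges of a given graph. The masks in Appendix B.3 are a real-valued analogue of the branching-program encodings of Ishai and Kushilevitz (2002).

Bounding a dimension by the rank of a mixed Hessian goes back at least to Abelson (1980).

## B Proofs

Distinct connected components of $\mathbf G$ are independent models and can be padded separately, dividing $\delta$ among them where needed. In B.1 and B.3 we therefore assume that $\mathbf G$ is connected.

Two operations are always available in a padding. To put a *key on an edge*, the parent draws it as new noise and includes it in its pad, so both endpoints know it. To *route* a value from $u$, every node on a directed path from $u$ to an observed node includes it in its pad.

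### B.1 Proof for Theorem 3.2

**Lemma B.1.** *Let $S,W$ be random elements of standard Borel spaces, and let the law of $S$ given $W$ be almost surely atomless. There is a Borel function $\eta$ of $(S,W)$ that is uniform on $[0,1]$ and independent of $W$, such that $(\eta,W)$ determines $S$ almost surely. If $S$ is conditionally independent of $Y$ given $W$, then $\eta$ is independent of $(W,Y)$.*

*Proof.* Code $S$ as a real number by a Borel injection and apply its conditional distribution function given $W$. The conditional quantile function inverts this almost surely. Under the last hypothesis, the same function is the conditional distribution function given $(W,Y)$. ∎

**Lemma B.2 (Planting).** *Let $B_1\subset B_2\subset\cdots$ exhaust a measure space $(\Omega,\lambda)$, with $\lambda(B_j)=j$, and let $0<\lambda(A)<\infty$. Let $\omega^0,\omega^1,\dots$ be independent and uniform on $A,B_1,B_2,\dots$ respectively. Put $t^0=\omega^0$ and*
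$$(t^j,\tau^j)=\begin{cases}(\omega^j,\;t^{j-1})&\text{if }\omega^j\in A\text{ and }t^{j-1}\in B_j,\\ (t^{j-1},\;\omega^j)&\text{otherwise.}\end{cases}$$
*Then:*

1. *The $\tau^j$ are independent, and $\tau^j$ is uniform on $B_j$.*
2. *We have $\tau^j=\omega^l$, where $l\le j$ is determined by the bits $1\{\omega^h\in A\}$ and $1\{\omega^0\in B_h\}$ for $1\le h\le j$.*
3. *Almost surely, $(\omega^j)_{j\ge0}$ can be recovered from $(\tau^j,1\{\tau^j\in A\})_{j\geq 1}$.*

*Proof.* Step $j$ acts on $A\times B_j$. It swaps the two coordinates on $(A\cap B_j)^2$ and fixes all other points, so it preserves the uniform law. By induction, $(\tau^1,\dots,\tau^j,t^j)$ is uniform on $B_1\times\dots\times B_j\times A$. This proves (1).

Let $j_1<j_2<\cdots$ be the indices $j\ge1$ with $\omega^j\in A$. They are also the indices with $\tau^j\in A$. There are almost surely infinitely many, by the Borel–Cantelli lemma, since $\sum_j\lambda(A\cap B_j)/j=\infty$. Let $s$ be least with $\omega^0\in B_{j_s}$. Because the $B_j$ increase,
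$$\tau^{j_s}=\omega^0,\qquad \tau^{j_r}=\omega^{j_{r-1}}\quad(r>s),$$
and $\tau^j=\omega^j$ for all other $j$. This proves (2).

With the convention $B_{j_0}=\emptyset$, the number $s$ is the largest $r$ for which $\tau^{j_r}\notin B_{j_{r-1}}$. So $s$ can be read from the output and the shift can be undone. This proves (3). ∎

**Lemma B.3 (Encoding).** *Let $b$ be a finite vector of bits, each held by a node of a connected graph, and let $f$ be a Boolean function of $b$. For some $N$, one can place the bits of a key $\kappa\in\mathbb F_2^N$ on edges and define a message $m(b,\kappa)\in\mathbb F_2^{N+1}$ such that:*

1. *Each message bit is computed by one node from its own bits and the keys on its edges.*
2. *$\Psi(m(b,\kappa))=(f(b),\pi_b(\kappa))$, where $\Psi$ is a fixed permutation of $\mathbb F_2^{N+1}$ and each $\pi_b$ is a permutation of $\mathbb F_2^N$.*

*Proof.* Fix a rooted spanning tree. Give weight $4^d$ to a bit held at depth $d$, and induct on the total weight. If the tree root holds all the bits, it sends $f(b)$, and $N=0$.

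Otherwise, let $c$ be a bit held by another node $u$, and let $v$ be the parent of $u$ in the tree. Write $f=f_0+cf_1$, where $f_0,f_1$ do not involve $c$. Place key bits $\rho,r,r'$ on the edge $uv$ and set
$$m_1=c+\rho,\qquad m_2=f_1+r,\qquad m_3=m_1r+r',\qquad m_4=f_0+\rho f_1+r'.$$
Then $m_1m_2+m_3+m_4=f$. Node $u$ sends $m_1$ and $m_3$.

Let $b'$ be $b$ with $c$ removed and with $\rho,r,r'$ added as bits held by $v$. It has smaller weight, and $m_2,m_4$ are functions of $b'$. Encode them by induction, with separate keys $\kappa_2,\kappa_4$.

Let $\Psi$ apply the two inductive permutations and then replace $m_4$ by $m_1m_2+m_3+m_4$. After reordering, the result is
$$\big(f;\;m_1,m_2,m_3,\;\pi_{2,b'}(\kappa_2),\;\pi_{4,b'}(\kappa_4)\big).$$
For fixed $b$, the entries after $f$ determine $\rho,r,r',\kappa_2,\kappa_4$ in that order. They therefore define a permutation of the key space. ∎

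*Proof of Theorem 3.2.*

**Stage 1: planting.** Adjoin a fresh uniform variable to each $\varepsilon_u$, and call the pair $S_u$. For latent $u$, Lemma B.1 with constant $W$ recodes $S_u$ as a uniform variable $e_u$. Each latent variable is then a function $y_u(e)$ of $e=(e_u)_{u\in L}$.

For observed $i$, Lemma B.1 with $W=(y_{\mathrm{Pa}(i)},x_i)$ recodes $S_i$ as a uniform variable $\eta_i$. Given $e$, the pairs $(x_i,\eta_i)$ are independent, with laws $\alpha_i(x_i\mid y_{\mathrm{Pa}(i)}(e))\,\nu_i(dx_i)\,d\eta_i$. Put
$$a_i=\eta_i\,\alpha_i(x_i\mid y_{\mathrm{Pa}(i)}),\qquad \omega^0=(e,a)\in\Omega:=[0,1]^L\times[0,\infty)^O.$$
The density factor is almost surely positive and finite, so $(X,\omega^0)$ determines every $S_u$.

Let $\lambda$ be Lebesgue measure on $\Omega$, and define
$$A_x=\big\{(e,a):\ a_i<\alpha_i\big(x_i\mid y_{\mathrm{Pa}(i)}(e)\big)\text{ for all }i\in O\big\}.$$
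The pair $(X,\omega^0)$ has density $1\{\omega\in A_x\}$ with respect to $(\bigotimes_i\nu_i)\otimes\lambda$. Hence, for $P_X$-almost every $x$, we have $0<\lambda(A_x)<\infty$, and $\omega^0$ is uniform on $A_x$ given $X=x$.

Let $B_j=[0,1]^L\times[0,j^{1/n}]^O$. For each $j\ge1$, every node draws its own coordinate of an independent uniform point $\omega^j=(e^j,a^j)$ of $B_j$. Each latent node $u$ computes the copies $y_u(e^j)$ from those of its parents and includes them in its pad.

Apply Lemma B.2 given $X$, with $A=A_X$. Rescale each $\tau^j$ to the unit cube, and list all binary digits of all coordinates as $\beta_1,\beta_2,\dots$. These are i.i.d. fair bits independent of $X$. Together with $X$ they determine every $\omega^j$, $j\ge0$.

Each of the events $\omega^h\in A_X$ and $\omega^0\in B_h$ is a conjunction of $n$ inequalities, one known to each observed node. Each node also knows its own coordinate of every $\omega^l$. By Lemma B.2(2), every digit $\beta_l$ is therefore a Boolean function of finitely many bits, each known to a single node.

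**Stage 2: encoding.** Encode each $\beta_l$ by Lemma B.3, using fresh uniform keys. The input bits are functions of $(X,\omega^0,\omega^1,\dots)$, and the keys are independent of these variables. So the permuted keys are fair bits that are also independent of these variables. The digits and permuted keys together are thus i.i.d. fair and independent of $X$. Applying the fixed permutations $\Psi^{-1}$ shows that the same holds for the message bits.

From $X$ and the messages we recover, in order, the digits and permuted keys, all $\omega^j$, the input bits, and the keys. Hence $X$ and the messages determine every noise used so far.

**Stage 3: routing.** Let $M_u$ consist of the message bits of $u$ together with infinitely many fresh fair bits. Route each $M_u$ to one observed node. The pad of an observed node consists only of the strings routed to it. These pads are disjoint infinite families of i.i.d. fair bits, jointly independent of $X$. Read each as a number in $[0,1]$. Code each latent pad, and each node's new noise, as one number by a Borel injection. This proves the first assertion.

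**Independence of each pad from $Y$.** Assume Condition 2.4. A *pure descent* from $u$ is a directed path from $u$ to an observed node in which every node after $u$ is a pure child. It is the one-node path if $u$ is observed. We choose two paths for each $u$.

- If $u$ has a parent $v$, let $P_u$ be a pure descent from $u$. Let $P'_u$ be a pure descent from $v$ whose second node is not $u$.
- If $u$ has no parent, let $P_u,P'_u$ be pure descents from $u$ with different second nodes.

In the first case the paths are disjoint. Otherwise, let $w$ be the first node of $P_u$ that lies on $P'_u$. By acyclicity $w\ne v$, so $w$ has a unique parent, which precedes it on $P'_u$. If $w\ne u$, this parent is an earlier common node. If $w=u$, this parent is $v$, so $u$ is the second node of $P'_u$. Both are contradictions. In the second case, uniqueness of parents shows likewise that the paths share only $u$.

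Now change the routing. The first node of $P'_u$ draws a fresh fair string $K_u$, which $u$ then knows. Route $K_u$ along $P'_u$ and $M_u+K_u$ along $P_u$. All routed bits are still i.i.d. fair and independent of $X$, and they determine every $M_u$ and $K_u$. So the first assertion still holds.

If $w$ has a parent, its pad contains at most one of $K_u$ and $M_u+K_u$ for each $u$. Since the $K_u$ are fresh, these strings are jointly independent of $Y$, the copies and the keys. The rest of the pad consists of copies and keys, which are independent of $Y$. So the whole pad is independent of $Y$. This settles the observed nodes.

If $w$ has no parent, its pad is a function of $\tilde\varepsilon_w$, which is conditionally independent of $Y$ given $y_w$.

Thus the pad of every latent $w$ is conditionally independent of $Y$ given $y_w$. Its conditional law is atomless, because it contains $M_w+K_w$. Lemma B.1 with $W=y_w$ recodes it as a uniform variable $\xi_w$ independent of $Y$. The children of $w$ recover its former content from $(y_w,\xi_w)$. ∎

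### B.2 Proofs for Proposition 3.3 and Corollary 3.4

*Proof of Proposition 3.3.* Identify $[0,1)$ with $\mathbb R/\mathbb Z$. Let $C$ be a closed nowhere dense subset of positive measure, and put $E=\{(s,t):s-t\in C\}$. Let $z=(w,z_1,z_2)$, where $w$ is a fair bit and $(z_1,z_2)$ is independent of $w$ and uniform on $E$. Set $x_i=z_i$ if $w=1$, and $x_i=\varepsilon_i$ if $w=0$, with $\varepsilon_i$ uniform. Then $X$ has a bounded density, and $0<\Pr(w=0\mid X)<1$ on $E$.

Take any padding in which $\xi=(\xi_1,\xi_2)$ is independent of $X$. Fix Borel sets $S_1,S_2$ and put $q=\Pr(\xi\in S_1\times S_2)$. Given $w=0$, the variables $\tilde z,x_1,x_2$ are independent. Hence
$$h(x):=\Pr(\xi\in S_1\times S_2\mid X=x,\,w=0)=\langle F_1(x_1),F_2(x_2)\rangle .$$
Here $F_i(x_i)$ is the function $\tilde z\mapsto\Pr(\xi_i\in S_i\mid\tilde z,x_i)$, viewed in the separable $L^2$ space of the law of $\tilde z$ given $w=0$. Outside $E$ we must have $w=0$, so $h=q$ almost everywhere there.

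Suppose $h\ne q$ on a set of positive measure. The open set $\{(f_1,f_2):\langle f_1,f_2\rangle\ne q\}$ is a countable union of products of balls. So $h\ne q$ on some product $T_1\times T_2$ of sets of positive measure, and this product lies in $E$ up to a null set.

We now use Steinhaus's argument. The convolution $1_{T_1}*1_{-T_2}$ is continuous, has positive integral, and vanishes almost everywhere outside $C$. This is impossible because $C$ is closed and nowhere dense.

Therefore $h=q$ almost everywhere, for all $S_1,S_2$. The law of $\xi$ given $X$ and $w=0$ is thus its law given $X$. By Bayes' rule, $\Pr(w=0\mid X,\xi)=\Pr(w=0\mid X)$. So $(X,\xi)$ does not determine $w$. ∎

*Proof of Corollary 3.4.* Replace each $x_i$ by $\lfloor x_i/\delta\rfloor$. This model satisfies Assumption 3.1 with counting measures, so Theorem 3.2 applies. Split the digits of each observed pad to form a uniform vector $U_i$ of the dimension of $x_i$, and put $x'_i=\delta(\lfloor x_i/\delta\rfloor+U_i)$.

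For latent $u$, let $y'_u$ be the image of $(y_u,\xi_u)$ under a Borel injection that maps $D\times[0,1]$ into $D$ for every grid cell $D$ of side $\delta$. Each new variable determines the corresponding padded variable. The result is therefore a conserving model on $\mathbf G$ with the stated properties. ∎

### B.3 Proof for Theorem 3.6

Let $e=(e_1,\dots,e_D)$ list the scalar coordinates of the latent noises. By Assumption 3.5, the map from all noises to $(X,e)$ is a diffeomorphism. Each coordinate of $(X,e)$ belongs to one node.

**Step 1: an approximate quantile transform.** Fix $l$ and put $W=(X,e_1,\dots,e_{l-1})$. Let $q_l(\cdot\mid W)$ be the conditional density of $e_l$. The map $w\mapsto q_l(\cdot\mid w)$ is bounded and measurable with values in the separable space $L^1(\mathbb R)$. It is therefore approximated in mean by its averages over the cells of a fine finite product grid.

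Convolve these averages with a narrow Gaussian to get smooth positive densities $f_s$. On each axis, replace the indicators of the grid intervals by a smooth partition of unity that differs from them only near the endpoints. Since $W$ has a density, both changes cost arbitrarily little. We obtain finitely many functions $\phi_s$ with $\sum_s\phi_s=1$, each a product of smooth $[0,1]$-valued functions of single coordinates, such that
$$\mathbb E\Big\|q_l(\cdot\mid W)-\sum_s\phi_s(W)f_s\Big\|_1\le\frac{\delta}{D}.$$
Let $F_s$ be the distribution function of $f_s$, and define
$$U_l=\sum_s\phi_s(W)F_s(e_l).$$

Do this for each $l$. The map $(X,e)\mapsto(X,U)$ is a triangular diffeomorphism onto $\mathbb R^{\dim X}\times(0,1)^D$. If every $q_l$ were replaced by its approximation, $U$ would be uniform and independent of $X$. Making the replacements one at a time, from $l=D$ down to $l=1$, gives
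$$d_{\mathrm{TV}}\big(P_{X,U},\;P_X\otimes\mathrm{Unif}\big)\le\delta/2. \tag{1}$$

**Step 2: local messages.** For each $l$, choose a walk $u_0,\dots,u_N$ in the underlying undirected graph that starts at the node of $e_l$, visits every node, and ends at an observed node. Write $\phi_s=\prod_{t=0}^Nc_{s,t}$, where $c_{s,t}\in[0,1]$ is a smooth function of the coordinates of $W$ that belong to $u_t$.

For each $s$ and $0\le t<N$, put a fresh standard Gaussian key $\gamma_{s,t}$ on the edge $u_tu_{t+1}$. For a large constant $\sigma$, define
$$m_{s,0}=\gamma_{s,0}+\frac{c_{s,0}F_s(e_l)}{\sigma},\qquad m_{s,t}=\gamma_{s,t}-\frac{c_{s,t}\gamma_{s,t-1}}{\sigma}\quad(0<t<N),$$
$$\theta_l=-\sigma^N\sum_sc_{s,N}\,\gamma_{s,N-1}.$$
Node $u_t$ computes $m_{s,t}$ and routes it to one observed node. The observed node $u_N$ computes $\theta_l$, draws a standard Gaussian $\zeta_l$, and includes in its pad the pair
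$$R(\zeta_l)\,(\cos2\pi\theta_l,\;\sin2\pi\theta_l). \tag{2}$$
Here $R:\mathbb R\to(0,\infty)$ is the increasing diffeomorphism that takes the Gaussian law to the Rayleigh law.

Put $w_{s,t}=\sigma^{t+1}c_{s,t+1}\cdots c_{s,N}$. Then $w_{s,0}c_{s,0}/\sigma=\phi_s$ and $w_{s,t}c_{s,t}/\sigma=w_{s,t-1}$. The keys cancel in the weighted sum, leaving
$$\theta_l=U_l-\sum_s\sum_{t<N}w_{s,t}\,m_{s,t}. \tag{3}$$
The weights are smooth functions of $(X,U_1,\dots,U_{l-1})$.

**Step 3: conservation.** Let $\gamma,m,\zeta$ collect these variables over all $l$. For fixed $(X,e)$, the map $\gamma\mapsto m$ is affine and unit triangular. So the map from all noises to $(X,U,m,\zeta)$ is a diffeomorphism.

For fixed $(X,m)$, equation (3) defines a map $U\mapsto\theta\bmod1$ from $(0,1)^D$ to the torus. It is injective, since $U_1,U_2,\dots$ can be recovered in turn. Its Jacobian is unit triangular. Finally, (2) is a diffeomorphism from the pairs $(\theta_l\bmod1,\zeta_l)$ onto $\mathbb R^2\setminus\{0\}$.

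The map from all noises to $(X,\xi_O)$ is thus an injective local diffeomorphism, hence a diffeomorphism onto an open set.

**Step 4: the law of the pads.** Given $(X,e)$, the vector $m$ is Gaussian. Its mean and covariance are within $O(1/\sigma)$ of $0$ and $I$, uniformly in $(X,e)$. By (1), for large $\sigma$ the law of $(X,U,m,\zeta)$ is within $\delta$ of $P_X\otimes\mathrm{Unif}\otimes\mathcal N(0,I)$.

Under this product law, $\theta\bmod1$ is uniform and independent of $(X,m,\zeta)$, because the map in Step 3 is injective and preserves volume. The pairs (2) are then independent standard Gaussian vectors, by the Box–Muller transform. So the image of the product law is $P_X\otimes\mathcal N(0,I)$. Applying a map does not increase total variation, which completes the proof. ∎

### B.4 Proof for Theorem 3.8

Put $R=\binom{k}{\lfloor k/2\rfloor}$. Let $e,s_1,s_2$ be the padded noises of $z,x_1,x_2$, with densities $\pi,\pi_1,\pi_2$. The observations depend on $e$ only through $\tilde z$, and the full Jacobian is invertible, so $\dim e\le k$. Its determinant is
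$$J=\det\begin{pmatrix}\partial_e\tilde x_1&\partial_{s_1}\tilde x_1&0\\ \partial_e\tilde x_2&0&\partial_{s_2}\tilde x_2\end{pmatrix}.$$
Expand it along the rows of $\tilde x_1$. A nonzero term uses all columns of $s_1$, none of $s_2$, and a fixed number of columns of $e$. So for fixed $e$, the function $J(s_1,s_2)$ has rank at most $R$. It has constant sign because the noise space is connected.

Let $\tilde p$ be the padded observed density and $q_i$ the density of $Q_i$. Put $\rho=p\,q_1q_2/\tilde p$, evaluated at the random observation. If $\delta$ is the distance in the theorem, then $\mathbb E|\rho-1|\le2\delta$. The change of variables $\tilde p\,|J|=\pi\pi_1\pi_2$ gives
$$\frac{\rho}{p(x_1,x_2)}=\frac{|J|}{\pi(e)}\cdot\frac{q_1(\xi_1)}{\pi_1(s_1)}\cdot\frac{q_2(\xi_2)}{\pi_2(s_2)}. \tag{4}$$
For fixed $e$, the right side has rank at most $R$ in $(s_1,s_2)$.

Draw one $e$, and $R+1$ independent copies of each of $s_1$ and $s_2$. Let $x_1^a,x_2^b,\rho_{ab}$ be the resulting values, and put $M_{ab}=1/p(x_1^a,x_2^b)$. By (4), the matrix $(\rho_{ab}M_{ab})$ is always singular.

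The joint law of the $x_1^a$ and $x_2^b$ depends only on the original model and on $R$, and it has a positive density. Since $1/p$ is continuous and has rank greater than $R$, we have $\det M\ne0$ with positive probability.

Hence there is $\eta>0$, independent of the padding, such that the following event has probability at least $\eta$: every matrix $(t_{ab}M_{ab})$ with all $|t_{ab}-1|\le\eta$ is invertible. On this event some $|\rho_{ab}-1|$ exceeds $\eta$. Each $\rho_{ab}$ has the law of $\rho$, so the union bound and Markov's inequality give
$$\eta\le(R+1)^2\cdot\frac{2\delta}{\eta}.$$
Take $\delta_k=\eta^2/\big(2(R+1)^2\big)$. ∎

### B.5 Proof for Theorem 3.9

Write $v_1=x_A$ and $v_2=x_B$, and let $H$ be the cross-Hessian. The separator is a smooth function $z=f(v_1,v_2)$. By the Markov property, $v_1$ and $v_2$ are independent given $z$.

**Reduction to a submersion.** An upper bound on rank is a closed condition, so it suffices to prove it on the dense open set where $Df$ has locally constant rank. Restrict to a small box in this set. Conditioning on a product event preserves the conditional independence. By the constant rank theorem we may take $f$ to be a submersion, after decreasing $k$ if necessary.

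**Product coordinates.** By the coarea formula, the conditional law given $z$ has a positive density on the fibre of $f$. This law is a product measure, so almost every fibre is a product set. At a point $(a,b)$ of such a fibre, the maps $(v_1,v_2)\mapsto(v_1,b)$ and $(v_1,v_2)\mapsto(a,v_2)$ preserve the fibre. Hence
$$\ker Df=\ker D_1f\oplus\ker D_2f, \tag{5}$$
where $D_if$ is the derivative in $v_i$. Equivalently, the ranks $r_i$ of $D_if$ satisfy $r_1+r_2=k$.

This holds on a dense set. Both ranks are lower semicontinuous and their sum is always at least $k$. So it holds everywhere, and $r_1,r_2$ are locally constant.

Split the coordinates as $v_i=(t_i,s_i)$, with $t_i\in\mathbb R^{r_i}$ and $\partial f/\partial(t_1,t_2)$ invertible. Then $(z,s_1,s_2)$ are local coordinates. Applying (5) to the coordinate directions of $s_2$ gives $\partial_{t_1}f\cdot\partial_{s_2}t_1=0$, so $\partial_{s_2}t_1=0$. Likewise $\partial_{s_1}t_2=0$. Thus $t_i=T_i(z,s_i)$.

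The density of $(z,s_1,s_2)$ is proportional to $p\,|\det M|$, where
$$M=\begin{pmatrix}M_1\\ M_2\end{pmatrix},\qquad M_i=\partial_zT_i(z,s_i)\in\mathbb R^{r_i\times k}.$$
For fixed $z$, the coordinate patch is a product subset of the fibre. Conditional independence and continuity therefore give
$$\partial_{s_1}\partial_{s_2}\log p=-\partial_{s_1}\partial_{s_2}\log|\det M|. \tag{6}$$

**The rank bound.** At fixed $z$, the vector $v_i$ depends only on $s_i$. So the left side of (6) is $(\partial_{s_1}v_1)^\top H\,(\partial_{s_2}v_2)$. This is the restriction of $H$ to subspaces of codimensions $r_1$ and $r_2$, and its rank is at least $\operatorname{rank}H-k$.

Write $M^{-1}=(N_1\;\,N_2)$, with $N_i\in\mathbb R^{k\times r_i}$. Let $\dot M_i$ be the derivative of $M_i$ along a direction of $s_i$. The mixed second derivative of $M$ vanishes, so the right side of (6), evaluated on the two directions, is
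$$\operatorname{tr}\big(N_1\dot M_1N_2\dot M_2\big)=\operatorname{tr}\big((\dot M_1N_2)(\dot M_2N_1)\big).$$
This depends on the first direction only through $\dot M_1N_2\in\mathbb R^{r_1\times r_2}$, so it has rank at most $r_1r_2$. Therefore
$$\operatorname{rank}H\le k+r_1r_2\le k+\lfloor k^2/4\rfloor .$$

**Sharpness.** Take $r_1=\lfloor k/2\rfloor$ and $r_2=\lceil k/2\rceil$. Let $z=(z_1,z_2)\in\mathbb R^{r_1}\times\mathbb R^{r_2}$ be standard Gaussian. The noise of $x_1$ is $(P,n_1)$ and the noise of $x_2$ is $(Q,n_2)$. Here $n_1,n_2$ are standard Gaussian, and $P\in\mathbb R^{r_1\times r_2}$ and $Q\in\mathbb R^{r_2\times r_1}$ have independent entries uniform on $(-1/k,1/k)$. Put
$$x_1=(t_1,P,w_1)=(z_1+Pz_2,\;P,\;z_2+n_1),$$
$$x_2=(t_2,Q,w_2)=(z_2+Qz_1,\;Q,\;z_1+n_2).$$
Since $\|P\|,\|Q\|\le1/2$, we can solve for $z$, and the model is smoothly conserving. Up to a constant,
$$\log p=-\tfrac12\big(|z|^2+|w_1-z_2|^2+|w_2-z_1|^2\big)-\log\det(I-PQ).$$
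Near the origin, $z_i=t_i+O(|X|^2)$. The quadratic terms that involve both $x_1$ and $x_2$ are therefore
$$w_1\cdot t_2+t_1\cdot w_2+\operatorname{tr}(PQ).$$
So $H(0)$ is a permutation matrix of size $r_1+r_2+r_1r_2=k+\lfloor k^2/4\rfloor$, and $H$ is invertible near the origin. ∎
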